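# The strongest stable first-order necessary condition for optimal control with mixed equality and inequality constraints

Claude

*Autonomous unpublished manuscript*

A local extremum principle is proved for a smooth fixed-endpoint control problem with mixed constraints and a closed convex control set. No rank, closed range or interiority assumption is made. On certain intervals, determined by the linearized constraints, the pair formed by the cost multiplier and the costate vanishes nowhere. Conversely, a process satisfying the principle is optimal in problems with arbitrarily close first-order data. Closeness is measured in $L_1$ for the cost and the dynamics, and in $L_\infty$ for the constraints.

## Introduction

Łędzewicz-Kowalewska [9] treated problem (4)–(5) below by the Dubovitskii–Milyutin method. Her theorem assumes that the linearized equality constraints have closed range, that the active inequalities have nonzero gradients, and that the control set has interior points. Its multipliers are finitely additive measures. Becerril and de Pinho [3] also work under a closed range assumption. For equalities of full rank in the control, Milyutin [10] and Dmitruk and Osmolovskii [5], [6] replace finitely additive measures by integrable functions and Radon measures.

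These theorems assert that the multipliers are not all zero. A multiplier concentrated at one instant may meet this requirement whatever the cost is. Such degeneracy has been excluded under additional hypotheses for pure state constraints [1], [7], and recently for one nonregular mixed inequality [2]. An asymptotic principle without constraint qualifications is given in [11].

This paper determines how much a first-order condition can say. Call a necessary condition *stable* if it depends only on the first-order data of the process and is preserved when these data converge in the sense of Definition 1. Theorem 1 removes the three assumptions of [9] and adds a pointwise nontriviality assertion to the principle of [5], [6]. Theorem 2 shows that the resulting condition is stable and implies every stable necessary condition. Both theorems require the derivatives of the mixed constraints to be continuous uniformly in time.

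The comparison does not extend to unstable conditions. Nor does it cover conditions that use further information, such as the Weierstrass condition or the fact that a constraint does not involve the control.

The jump directions in Definition 2 are due to Dubovitskii and Milyutin (see [5]). The restriction of the controls near an endpoint in Lemma 5 adapts an idea of [7]. The prototype of Theorem 2 is the familiar observation that a Fritz John point in finite dimensions becomes a minimizer when suitable higher-order terms are added.

## 1. Fundamental definitions

Fix a nonempty closed convex set $M\subset R^r$, and put $m=k+l$ and $C=\{0\}^k\times(-\infty,0]^l$. The normal cones of convex analysis are denoted by $N_M$ and $N_C$. Multipliers are row vectors, and $\kappa$ denotes various constants.

DEFINITION 1. *First-order data* are a collection $J=(F_x,F_u,\theta)$, $\theta=(G_x,G_u,G^0,u^0)$, of bounded measurable functions on $[0,1]$ with $G^0(t)\in C$ and $u^0(t)\in M$. The matrices $F_x=(f^0_x;f_x)$ and $F_u=(f^0_u;f_u)$ have $1+n$ rows, and $G_x,G_u$ have $m$ rows. The subscripts $x$ and $u$ indicate $n$ and $r$ columns. The distance between data is the $L_1$ distance of $(F_x,F_u)$ plus the $L_\infty$ distance of $\theta$.

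DEFINITION 2. Let $\mathcal R$ be the essential range of $t\mapsto(t,\theta(t))$. Let $\Sigma$ be the compact set of all $(t,A,B,z,u,\mu)$ such that
$$(t,A,B,z,u)\in\mathcal R,\qquad |\mu|=1,\qquad \mu\in N_C(z),\qquad -\mu B\in N_M(u).$$
The set $S(t)$ of *jump directions* is the convex hull of the vectors $\mu A$ over the points of $\Sigma$ with first coordinate $t$. Let $K(t)$ be the cone generated by $S(t)\cup\{0\}$.

Two facts will be used repeatedly. First, if $J_j\to J$, $t_j\to t$ and $s_j\in S_j(t_j)$, then all cluster points of $s_j$ lie in $S(t)$. This follows from Carathéodory's theorem and the closed graphs of the normal cones. In particular, $S$ has compact graph. Second, a finite positive measure on this graph, or on $\Sigma$, disintegrates over $t$. It yields a measure $\sigma$ of the same mass and a barycentre $s(t)\in S(t)$.

DEFINITION 3. A *multiplier* on $[c,d]$, $c\le d$, consists of a number $\lambda_0\ge0$, a function $p$ of bounded variation with values $p(c-)$ and $p(d+)$, a function $\mu\in L_1^m$, a Radon measure $\sigma\geq0$, and a measurable $s$ with $s(t)\in S(t)$ $\sigma$-a.e. With $P=(\lambda_0,p)$, they must satisfy
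$$-dp=(PF_x+\mu G_x)\,dt+s\,d\sigma \tag{1}$$
and, for almost every $t$,
$$\mu\in N_C(G^0(t)),\qquad -\big(PF_u(t)+\mu G_u(t)\big)\in N_M(u^0(t)). \tag{2}$$
The expressions $\sup|P|$ and $P\not\equiv0$ refer to all the one-sided values, including $P(c-)$ and $P(d+)$. On an open interval, the variation, integrability and finiteness requirements are imposed locally.

DEFINITION 4. Put $Z_0=\{0,1\}\cup\{t:0\in S(t)\}$. An *arc* is an interval $[c,d]$, $c<d$, disjoint from $Z_0$, together with a multiplier such that $\lambda_0=0$ and $p(t\pm)\ne0$ for $c<t<d$. It is a *right* arc if $p(d+)=0$, a *left* arc if $p(c-)=0$, and *two-sided* if both hold. Define the following sets.

- $Z$ is the closure of the union of $Z_0$ and all two-sided arcs.
- $R_\pm$ is the set of instants $t$ at which (2) has a nonzero solution $(P,\mu)$ with $P=(0,q)$, $q\in\pm K(t)$.
- $\Omega_+$ is the union of $R_+$ and all right arcs. Similarly, $\Omega_-$ is the union of $R_-$ and all left arcs.

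For a component $(\alpha,\beta)$ of $[0,1]\setminus Z$, let $a$ be the largest and $b$ the least number in $[\alpha,\beta]$ such that
$$(\alpha,a)\setminus\Omega_+\quad\text{and}\quad(b,\beta)\setminus\Omega_-\quad\text{are null sets.} \tag{3}$$
If $a<b$, we call $(a,b)$ a *free interval*.

Free intervals do not depend on the cost.

LEMMA 1. *If $0\notin S(t_0)$, there are neighbourhoods of $t_0$ and of $J$, and a constant $\kappa$, such that every multiplier on an interval $[c,d]$ in the first, for data in the second, satisfies*
$$\sup|P|+\int_c^d|\mu|\,dt+\sigma([c,d])\le\kappa\big(|P(c-)|+|P(d+)|\big).$$

Proof. Choose $e$ with $se\ge2$ on $S(t_0)$. By compactness there is $\eta>0$ such that $\mu Ae\ge1$ whenever $|t-t_0|\le\eta$, the point $(t,A,B,z,u)$ is within $\eta$ of $\mathcal R$, $\mu\in N_C(z)$ is a unit vector, and $\operatorname{dist}(-\mu B,N_M(u))\le\eta$.

For a multiplier of nearby data this gives $s(t)e\ge1$. By (2) it also gives, almost everywhere, either $\mu G_xe\ge|\mu|$ or $\eta|\mu|\le|PF_u|$. Hence $|\mu|\le\mu G_xe+\kappa|PF_u|$. Put $V=\int_c^d|\mu|\,dt+\sigma([c,d])$ and $\varepsilon=\int_c^d(|F_x|+|F_u|)\,dt$. Equation (1) yields
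$$V\le\kappa\big(|P(c-)|+|P(d+)|+\varepsilon\sup|P|\big),\qquad \sup|P|\le|P(d+)|+\varepsilon\sup|P|+\kappa V.$$
Shrinking both neighbourhoods makes $\varepsilon$ small enough to absorb the terms containing it. ∎

LEMMA 2. *Let $J_j\to J$, $c_j\to c$, $d_j\to d$, and $0\notin S(t)$ on $[c,d]$. Let multipliers of $J_j$ on $[c_j,d_j]$ satisfy $\sup|P_j|=1$. Then $J$ has a multiplier on $[c,d]$ with $P\not\equiv0$ such that, along a subsequence, $P_j(c_j-)\to P(c-)$, $P_j(d_j+)\to P(d+)$, and $P_j\to P$ outside a countable subset of $(c,d)$.*

Proof. Lemma 1 bounds $\|\mu_j\|_1$, the mass of $\sigma_j$, and the variation of $p_j$. Apply Helly's theorem, and extend $\mu_j$ by zero. By the biting lemma [5, Lemma 2], after passing to a subsequence there are sets $E_j$ of measure tending to zero such that $(1-1_{E_j})\mu_j$ converges weakly in $L_1$ to some $\mu$. Relations (2), written as inequalities against fixed points of $C$ and $M$, pass to this limit.

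Consider the images of $1_{E_j}|\mu_j|\,dt$ under $t\mapsto(t,\theta_j,\mu_j/|\mu_j|)$. Their weak limit along a subsequence is carried by $\Sigma$, because for every $v\in M$ the negative part of $\mu_jG_{u,j}(v-u^0_j)$ has integral over $E_j$ at most $\kappa\int_{E_j}|F_{u,j}|\,dt\to0$. The images of $\sigma_j$ under $t\mapsto(t,s_j(t))$ have a limit carried by the graph of $S$. Disintegrating both limits gives (1).

If $P\equiv0$, Lemma 1, applied on a fine partition by points of convergence, gives $\sup|P_j|\to0$, a contradiction. ∎

A functional $\gamma\in(L^m_\infty)^*$ will be called *complementary* if $\gamma_i\ge0$ and $\gamma_i(G_i^0)=0$ for $i>k$. It is a *phase functional* if, in addition, $\gamma(\varphi G_u(v-u^0))\ge0$ for all $v\in M$ and all measurable $0\le\varphi\le1$.

LEMMA 3. *For a phase functional $\gamma$ there is a positive measure $\hat\sigma$ on $\Sigma$, of mass $\|\gamma\|$, such that $\gamma(G_xy)=\int\mu Ay(t)\,d\hat\sigma$ for continuous $y$. If $\gamma$ is carried by $E$, then $\hat\sigma$ lies over the closure of $\{(t,\theta(t)):t\in E\}$.*

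Proof. Identify $L_\infty$ with the continuous functions on its Gelfand space. There $\gamma=\hat\mu\,|\gamma|$ is a vector measure with $|\hat\mu|=1$, and the transform of $(t,\theta)$ takes values in $\mathcal R$. The hypotheses, used for a countable dense set of $v$, say that $(t,\theta,\hat\mu)\in\Sigma$ almost everywhere for $|\gamma|$. Let $\hat\sigma$ be the image of $|\gamma|$ under this map. ∎

The next estimate is the source of pointwise nontriviality.

LEMMA 4. *Let $J_j\to J$, also pointwise almost everywhere, and let $T'$ be a compact subinterval of a free interval of $J$. For almost every $c\in T'\setminus\Omega_+$ there is an integer $L$ such that, for $j\ge L$:*

a) *$c$ does not belong to the set $R_+$ of $J_j$;*

b) *every multiplier of $J_j$ on $[c,t]\subset T'$, for which $P(c-)$ satisfies (2) at the instant $c$ with some vector $\mu$, obeys $\sup|P|\le L|P(t+)|$.*

*The symmetric statement holds for $\Omega_-$, $R_-$ and intervals $[t,d]$.*

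Proof. Take $c$ at which the data converge. Since $c\notin R_+$ and $0\notin S(c)$, assertion a) follows by normalizing solutions of (2) and passing to the limit.

Suppose b) fails for every $L$. Along a subsequence we get multipliers on $[c,t_j]$ with $\sup|P_j|=1$ and $P_j(t_j+)\to0$. Lemma 2 gives a multiplier on some $[c,t^*]$ with $\lambda_0=0$, $p(t^*+)=0$ and $p\not\equiv0$.

Suppose the open set $\{t\in(c,t^*):p(t\pm)\ne0\}$ has a component $(c',d')$. After deleting endpoint atoms where necessary, $[c',d']$ is a right arc, and it is two-sided if $c'>c$. The case $c'=c$ contradicts $c\notin\Omega_+$. The case $c'>c$ contradicts $T'\cap Z=\emptyset$.

Thus $p$ vanishes in the interior, and $0\ne p(c-)\in K(c)$. Normalize the solutions of (2) at $c$ and pass to the limit. This gives $c\in R_+$, a contradiction. ∎

## 2. Problem formulation and basic assumptions

The problem is
$$I(x,u)=\int_0^1f^0(x,u,t)\,dt\to\min, \tag{4}$$
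$$\dot x=f(x,u,t),\quad x(0)=0,\quad x(1)=x_1,\quad g(x,u,t)=0,\quad h(x,u,t)\le0,\quad u(t)\in M. \tag{5}$$
Here $x$ is absolutely continuous with values in $R^n$, $u\in L_\infty^r$, and $g,h$ have $k$ and $l$ components. Put $F=(f^0,f)$ and $G=(g,h)$. We assume throughout:

(A) $F$ and $G$ are measurable in $t$ and continuously differentiable in $(x,u)$. They and their derivatives are bounded on bounded sets. On bounded sets, the derivative of $G$ is continuous in $(x,u)$ uniformly in $t$.

An admissible process $(x^0,u^0)$ is *locally optimal* if it minimizes $I$ among the admissible processes in some neighbourhood for the norm $\|x\|_\infty+\|u\|_\infty$. Its *data* consist of the derivatives of $F$ and $G$ along it, the function $G^0(t)=G(x^0(t),u^0(t),t)$, and $u^0$.

REMARK 1. In [9], uniform continuity of the derivative is imposed on $g$ through condition (10). For $h$ it is not listed there, but uniform differentiability is used in formula (24). We assume it explicitly. We do not require $k\le r$.

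## 3. The local extremum principle

THEOREM 1 (*The local extremum principle*). *Let $J$ be the data of a locally optimal process in a problem (4)–(5) satisfying (A), or more generally a limit of such data. Then:*

1° *there is a multiplier on $[0,1]$ with $(\lambda_0,p,\mu,\sigma)\ne0$;*

2° *on every free interval there is a multiplier such that $\lambda_0+|p(t\pm)|>0$ at every point $t$ of the interval;*

3° *for almost every $t\in[0,1]$, relations (2) have a nonzero solution $(P,\mu)$ with $\lambda_0\ge0$.*

We use the following standard form of the Dubovitskii–Milyutin rule [4], [8]. Let $0$ be a local minimizer of $\Psi_0$ subject to $\Psi_1=0$, $\Psi_2\le0$ and $\zeta\in V$. Here $V$ is a convex set with interior in a Banach space, $\Psi_1$ maps into a Banach space, and $\Psi_2$ maps into $L_\infty^l$. Suppose the maps are strictly differentiable at $0$ and $\Psi_1'(0)$ has closed range. Then there is a nonzero triple $(\lambda_0,y_1^*,y_2^*)$ with $\lambda_0\ge0$, $y_2^*\ge0$, $y_2^*\Psi_2(0)=0$, and
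$$\big(\lambda_0\Psi_0'(0)+y_1^*\Psi_1'(0)+y_2^*\Psi_2'(0)\big)\zeta\ge0\qquad(\zeta\in V).$$

LEMMA 5. *Let $J$ be the data of a locally optimal process.*

a) *If $0\notin S(t)$ on $[0,1]$, there is a multiplier on $[0,1]$ with $P\not\equiv0$.*

b) *Let $c<d$ lie outside a certain null set, with $c\notin R_+$, $d\notin R_-$, and $0\notin S(t)$ on $[c,d]$. Then there is a multiplier on the open interval $(c,d)$ with $P\not\equiv0$.*

Proof. In case a) put $[c,d]=[0,1]$. Restricting $u$ to the affine hull of $M$ changes neither $S$ nor (2), so we may assume $\operatorname{int}M\ne\emptyset$. Then $g_u$ has a bounded measurable right inverse $Q$ on $[c,d]$. Otherwise its rank would be less than $k$ at a point of $\mathcal R$ over $[c,d]$, and two opposite vectors $\mu$ would give $0\in S(t)$.

*Step 1: a weighted problem.* In case a) put $\rho=1$. In case b), let $m_\varepsilon(t)$ be the oscillation of $F'(\cdot,\cdot,t)$ on the $\varepsilon$-ball about $(x^0(t),u^0(t))$. We require $c,d$ to be Lebesgue points of the data and of all $m_{1/i}$. There is a set $\Gamma$, of density one at $c$ and $d$, along which the data tend to their values at these points. Put
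$$\rho=1\ \text{ on }\Gamma,\qquad \rho=\min(t-c,d-t)\ \text{ elsewhere}.$$

Let $\tau=(c+d)/2$. The convex set $V=\{\zeta\in L^r_\infty(c,d):u^0+\rho\zeta\in M\text{ a.e.}\}$ has interior points. For small $\zeta$, solve the state equation with $u=u^0+\rho\zeta$ forward from $x^0(c)$ on $[c,\tau)$ and backward from $x^0(d)$ on $(\tau,d]$. Call the result $x_\zeta$. Then $\zeta=0$ locally minimizes $\int_c^df^0\,dt$ over $V$ subject to
$$x_\zeta(\tau-)=x_\zeta(\tau+),\qquad \hat G+\rho^{-1}\big(G(x_\zeta,u,t)-G^0\big)\in C,$$
where $\hat G_i=\max(G_i^0/\rho,-1)$. Indeed, any such pair, continued by $(x^0,u^0)$ outside $[c,d]$, is admissible.

Let $y=y_\zeta$ solve $\dot y=f_xy+f_u\rho\zeta$ on the two halves, with $y(c)=y(d)=0$. For $\|\zeta\|,\|\zeta'\|\le\varepsilon/\kappa$ and $t<\tau$, Gronwall's inequality gives
$$|x_\zeta-x_{\zeta'}|\le\kappa(t-c)\|\zeta-\zeta'\|,\qquad |x_\zeta-x_{\zeta'}-y_{\zeta-\zeta'}|\le\kappa\|\zeta-\zeta'\|\int_c^tm_\varepsilon .$$
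As $\varepsilon\to0$, the quantity $\rho(t)^{-1}\int_c^tm_\varepsilon$ tends to zero uniformly for $t<\tau$. This follows from dominated convergence and, in case b), the Lebesgue point property. The right half is symmetric. Together with (A), this proves strict differentiability of all the maps.

The map $\zeta\mapsto\rho^{-1}g_xy+g_u\zeta$ is onto $L_\infty^k$, since the feedback $\rho\zeta=Q(\rho z-g_xy)$ produces any prescribed value $z$. So the derivative of the equality constraints has range of finite codimension, which is therefore closed. The rule gives a nonzero triple $(\lambda_0,\pi,\gamma)$ such that, for $\zeta\in V$,
$$\lambda_0\int_c^d(f_x^0y+f_u^0\rho\zeta)\,dt+\pi\big(y(\tau-)-y(\tau+)\big)+\gamma\big(\rho^{-1}G_xy+G_u\zeta\big)\ge0. \tag{6}$$
Since $|G_i^0|\le\kappa|\hat G_i|$, the functional $\gamma$ is complementary.

*Step 2: the multiplier.* In case b), all test functions in this step have compact support in $(c,d)$. The functional $y\mapsto\gamma(\rho^{-1}G_xy)$, restricted to each half, defines a Radon measure $\nu^-$ or $\nu^+$ on that half, including $\tau$. Solve $-dp=PF_x\,dt+d\nu^\mp$, with terminal value $\pi$ on the left half and initial value $\pi$ on the right half. The glued function satisfies the same equation with $\nu^-+\nu^+$.

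Take $\rho\zeta=\varphi(v-u^0)$, with $0\le\varphi\le1$ and $v\in M$. Integration by parts turns (6) into
$$\int\varphi PF_u(v-u^0)\,dt+\gamma\big(\rho^{-1}\varphi G_u(v-u^0)\big)\ge0.$$
Decompose $\rho^{-1}\gamma$ locally into $\mu\,dt$ and a purely finitely additive part [12]. This decomposition commutes with multiplication by bounded functions, and both parts of a nonnegative functional are nonnegative. Hence $\mu$ satisfies (2), and the second part is a phase functional. Lemma 3, applied on a locally finite partition into intervals, gives (1).

Suppose $P\equiv0$. Lemma 1 gives $\mu=0$ and $\sigma=0$. In case a) it follows that $\gamma=0$ and $\pi=0$, a contradiction. In case b) it follows that $\gamma$ vanishes on compact subintervals of $(c,d)$, and that $\pi=0$.

*Step 3: the endpoints in case b).* Let $\gamma'$ and $\gamma''$ be the restrictions of $\gamma$ to $[c,\tau]\setminus\Gamma$ and $[c,\tau]\cap\Gamma$. Each annihilates the functions that tend to zero as $t\downarrow c$ along its set. We use (6) with $\zeta=\varphi(v-u^0)$, where $0\le\varphi\le1$ is supported in $[c,\tau]$.

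If $\varphi$ vanishes on $\Gamma$, then $y=O((t-c)^2)$. Hence $\gamma'$ is a phase functional. By Lemma 3, $\gamma'(G_xe)=qe$ for constant vectors $e$, where $q\in K(c)$. Since $0\notin S(c)$, we have $q=0$ only if $\gamma'=0$.

If $\varphi=1_{\Gamma\cap[c,\tau]}$, then $y(t)/(t-c)\to f_u(c)(v-u^0(c))$. Let $\mu_0\in N_C(G^0(c))$ represent $\gamma''$ on constant functions. Then (6) reads
$$\big(qf_u(c)+\mu_0G_u(c)\big)(v-u^0(c))\ge0\qquad(v\in M).$$
Since $c\notin R_+$, we get $q=0$, and so $\gamma'=0$.

Now (6) with arbitrary $\varphi$ shows that $\gamma''$ is a phase functional. If it were nonzero, Lemma 3 would give a point of $\Sigma$ over $(c,\theta(c))$, and again $c\in R_+$. Thus $\gamma''=0$.

The argument at $d$ is the same, with $y(t)/(d-t)\to-f_u(d)(v-u^0(d))$ and $d\notin R_-$. Hence $(\lambda_0,\pi,\gamma)=0$, a contradiction. ∎

Proof of Theorem 1. Let $J_j\to J$ be data of locally optimal processes. A constant sequence is allowed. We may assume convergence almost everywhere.1°. If $0\in S(t_0)$ for some $t_0$, take $\sigma=\delta_{t_0}$, $s=0$, $P=0$ and $\mu=0$. Otherwise apply Lemma 5 a) to $J_j$ for large $j$, normalize, and use Lemma 2.

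2°. Let $T$ be a compact subinterval of a free interval $(a,b)$. By (3), $(a,\min T)\setminus\Omega_+$ and $(\max T,b)\setminus\Omega_-$ are not null. So there are a compact interval $T'\subset(a,b)$ containing $T$, an integer $L$, and non-null sets $\Gamma_+,\Gamma_-\subset T'$, to the left and right of $T$, whose points satisfy Lemma 4 with this $L$. For $j\ge L$, any multiplier of $J_j$ then satisfies
$$|P(t')|\le L|P(t)| \tag{7}$$
at continuity points $t,t'$, provided that its interval contains a non-null part of $\Gamma_+$ to the left of both points and a non-null part of $\Gamma_-$ to their right. Indeed, these parts contain continuity points at which (2) holds, and Lemma 4 b) or its symmetric version applies.

Choose $c\in\Gamma_+$ such that every right neighbourhood of $c$ meets $\Gamma_+$ in a non-null set. Almost every point of $\Gamma_+$ has this property, so we may also avoid the null sets of Lemma 5 for all $j$. Choose $d\in\Gamma_-$ symmetrically. For large $j$, Lemma 4 a) and Lemma 5 b) give a multiplier of $J_j$ on $(c,d)$ with $P\not\equiv0$. By (7), $|P|$ is bounded away from zero on $(c,d)$.

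Do this for intervals $T_i$ exhausting $(a,b)$, with indices $j(i)\to\infty$. Normalize $|P_i|=1$ at a fixed common continuity point. By (7), on each compact subinterval the functions $|P_i|$ are eventually bounded above and away from zero, uniformly in $i$. Lemma 2 and a diagonal argument give 2°.

3°. For a locally optimal process and almost every $t$, the point $u^0(t)$ locally minimizes $f^0(x^0(t),\cdot,t)$ over $M$ subject to
$$f(x^0(t),u,t)=\dot x^0(t),\qquad G(x^0(t),u,t)\in C.$$
Otherwise a measurable selection would give a better nearby control with the same trajectory. The finite-dimensional Fritz John rule gives 3° for each $J_j$. Normalize these solutions and let $j\to\infty$. ∎

REMARK 2. Assertion 1° is the conclusion of [9] in the form used in [5], [6]. The term $s\,d\sigma$ is absent from the adjoint equation printed in [9], but it cannot be omitted. For example, the zero process minimizes $\int_0^1\operatorname{sgn}(t-\frac12)u\,dt=-2x(\frac12)$ subject to $\dot x=u$, $x(0)=x(1)=0$ and $x\le|t-\frac12|$. Here (2) forces $p=-\lambda_0\operatorname{sgn}(t-\frac12)$.

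If all $S(t)$ are empty, then $\sigma=0$ and $|\mu|\le\kappa|P|$. Consequently $(0,1)$ is free, and 2° is the classical principle. If $g_u$ loses rank, 1° holds trivially and the information lies in 2° and 3°.

REMARK 3. Assertion 2° is stronger than 1° applied on all subintervals. Let a measurable set $D$ and its complement both meet every interval in positive measure. Minimize $-\int_0^1x\,dt$ subject to
$$\dot x=u_1,\qquad x(0)=x(1)=0,\qquad -x+u_1^2+1_D(t)u_2\le0,$$
with $M=R^2$. For the zero process, $S(t)=\{-1\}$. On every interval $[c,d]$, an atom at $c$ is therefore a nonzero multiplier.

However, (2) forces $p=0$ almost everywhere. So there are no arcs, $R_\pm=[0,1]\setminus D$, and $(0,1)$ is free. Equation (1) becomes $(\lambda_0+\mu)\,dt+d\sigma=0$, whence $\lambda_0=0$. Thus 2° shows that the zero process is not locally optimal.

## 4. The converse of the principle

THEOREM 2. *Let $J$ be the data of an admissible process in a problem (4)–(5) satisfying (A). The following are equivalent:*

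1° *$J$ satisfies assertions 2° and 3° of Theorem 1;*

2° *for every $\eta>0$, the same process is globally optimal in some problem (4)–(5) satisfying (A), with the same $M$ and $x_1$, in which its data are within $\eta$ of $J$;*

3° *$J$ is a limit of data of locally optimal processes in problems satisfying (A).*

*Consequently, the principle is stable and implies every stable necessary condition for this class of problems.*

Proof. Clearly 2° implies 3°, and 3° implies 1° by Theorem 1. Assume 1° and fix $0<\eta<\frac12$. Put $y=x-x^0(t)$, $v=u-u^0(t)$ and $\omega=|y|^2+|v|^2$. We construct bounded measurable $\tilde F_u,\tilde G_u,e,\xi$ for the problem
$$\int_0^1(f_x^0y+\tilde f_u^0v)\,dt\to\min,\qquad \dot y=f_xy+\tilde f_uv+e(t)\omega,\qquad y(0)=y(1)=0,$$
$$G^0+G_xy+\tilde G_uv+\xi(t)\omega\in C,\qquad u\in M. \tag{8}$$
Unless stated otherwise, $\tilde F_u=F_u$, $\tilde G_u=G_u$, $e=0$ and $\xi=0$. The sets called *small* below are chosen to have total measure less than $\eta$.

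*Step 1: reserved sets.* Let $\Xi$ consist of $0$ and the vectors $\pm e_i$, where $e_1,\dots,e_m$ is the standard basis of $R^m$. Choose disjoint sets $E_\chi$, $\chi\in\Xi$, with small union $E$, on each of which $(t,\theta(t))$ has essential range $\mathcal R$. Such sets exist. Indeed, the preimages of a countable base of $\mathcal R$, each listed once for every $\chi$, contain pairwise disjoint subsets of positive measure with arbitrarily small total measure.

*Step 2: two-sided arcs.* Select finitely many components $(\alpha,\beta)$ covering $[0,1]\setminus Z$ up to a small set. Their complement $Y$ is a finite union of closed intervals, possibly degenerate. Each interval of $Y$ meets $Z$, so it contains a point of $Z_0$ or a two-sided arc.

By Lemma 1, two-sided arcs approaching a point of $Z\setminus Z_0$ have lengths bounded below. Such a point therefore lies in the union of their interiors, or is an endpoint of a component of that union. Thus two-sided arcs cover $Z\setminus Z_0$ up to a countable set.

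Select finitely many of them covering $Z\setminus Z_0$ up to a small set, including one in every interval of $Y$ that misses $Z_0$. Extend their costates $p_i$ by zero. By Fubini's theorem, some positive combination $p^*=\sum\alpha_ip_i$ is nonzero almost everywhere on their union. Put $e=(p^*)^{\top}$ there.

*Step 3: the selected components.* In each such component let $a,b$ be as in (3), and put $b'=\max(a,b)$.

First select finitely many right arcs covering, up to a small set, the part of $(\alpha,a)$ covered by all right arcs. Cut them to $[\alpha,a]$. Then discard some and shorten others on the left so that they do not overlap. By the maximality of $a$, each resulting interval $[c,d]$ has $p(d+)=0$ or $d=\beta$.

Up to a small set, the remainder of $(\alpha,a)$ lies in $R_+$. Select there measurable nonzero solutions $(q,\mu)$ of (2) with $q\in K(t)$. We modify those with $q=0$, at times outside $E$. Normalize $|\mu|=1$. For almost every such $t$, the vector $s=\mu G_x$ belongs to $S(t)$, so it is nonzero. Set
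$$q=\eta s/|s|,\qquad \tilde G_u=G_u-\mu^{\top}qf_u .$$
Then $qf_u+\mu\tilde G_u=\mu G_u$, so (2) holds with $\tilde G_u$ and with $q\ne0$. Rescale all the solutions so that $|q|=1$.

By Lusin's theorem, $(q,\mu)$ is continuous on a compact set $H$ which is disjoint from $E$ and from the intervals already selected, and which exhausts the remainder up to a small set. Retain the change of $G_u$ only on $H$. Cover $H$, up to finitely many points, by finitely many nonoverlapping short intervals $[c,d]\subset(\alpha,a)$ with $d\in H$, disjoint from the earlier ones. On each, solve
$$-\dot p=pf_x+1_H\mu G_x,\qquad p(d-)=q(d),$$
and put $p(d+)=0$. This jump is permitted because $q(d)\in K(d)$. If the intervals are short enough, then $|p|\ge\frac12$ on them and $|p-q|\le\eta$ on $H$. Put
$$\tilde f_u=f_u+|p|^{-2}p^{\top}(q-p)f_u\ \text{ on }H,\qquad \tilde F_u=0\ \text{ on }[c,d]\setminus H.$$
Since $p\tilde f_u=qf_u$ on $H$, the functions $p$ and $1_H\mu$ satisfy (1) and (2) with $\lambda_0=0$, the modified matrices, and the original $S$.

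Treat $(b',\beta)$ symmetrically, using left arcs and $R_-$. A left arc needs to be cut at $b'$ only if $b'=a$. If $a<b$, select also a compact interval exhausting $(a,b)$ up to a small set, with the multiplier from assertion 2° of Theorem 1. On every interval selected in this step put $e=p^{\top}$.

*Step 4: the remaining times.* The selected intervals from Steps 2 and 3 form a closed set $W$ disjoint from $Z_0$. On $Z_0\setminus E$, choose measurable unit solutions $(\lambda_0,q,\mu)$ from assertion 3° of Theorem 1, and put $e=q^{\top}$ and $\xi=\mu^{\top}$. On $E_\chi\setminus W$ put $\xi=\chi$. Outside $W\cup(Z_0\setminus E)$, that is, on a small set, put $\tilde F_u=0$.

The new problem satisfies (A). Its data are within $\kappa\eta$ of $J$, where $\kappa$ depends only on $J$.

*Step 5: optimality.* Let $(y,v)$ be admissible, and let $(t,A,B,z,u,\mu)\in\Sigma$. Multiply (8) by $\mu$ at times of $E_0$ along which $(t,\theta(t))$ tends to $(t,A,B,z,u)$. Since $\mu z=0$ and $-\mu B\in N_M(u)$, the limit gives $\mu Ay(t)\le0$. Hence
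$$sy(t)\le0\qquad(s\in S(t)). \tag{9}$$
If $t\in Z_0$, we may instead use $E_\chi\setminus W$, with $\mu\chi\ge m^{-1/2}$. This gives $sy(t)\le-m^{-1/2}|y(t)|^2$ for $s\in S(t)$. Therefore $y=0$ on $Z_0$.

On a selected interval $[c,d]$ we have $\xi=0$. Integration by parts, together with (1), (2), (8) and (9), yields
$$\lambda_0\int_c^d(f_x^0y+\tilde f_u^0v)\,dt+p(d+)y(d)-p(c-)y(c)\ge\int_c^d pe\,\omega\,dt. \tag{10}$$
Add these inequalities for the two-sided arcs, with weights $\alpha_i$. The result is $\int|p^*|^2\omega\,dt\le0$, so $\omega=0$ on these arcs. Outside $W\cup Z_0$ we have $\dot y=f_xy$, so the value zero propagates. Hence $y=0$ on $Y$.

In a selected component, proceed from $\alpha$ to $a$. On each successive interval $y(c)=0$, and either $p(d+)=0$ or $y(d)=y(\beta)=0$. By (10), $\omega=0$ there, and $y$ stays zero across the gaps. Next proceed from $\beta$ to $b'$, using $y(a)=0$ for an arc cut at $a$.

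If $a<b$, then $y$ now vanishes at both ends of the selected subinterval of $(a,b)$. When $\lambda_0>0$, (10) shows that the cost over this subinterval is nonnegative. When $\lambda_0=0$, the costate vanishes nowhere, so $\omega=0$ and that cost is zero.

Almost everywhere on $Z_0\setminus E$ we have $y=\dot y=0$. The state equation, (8) and (2) give
$$\lambda_0f_u^0v\ge(|q|^2+|\mu|^2)|v|^2 .$$
Thus either $f_u^0v\ge0$ or $v=0$. At all remaining times $y=0$, and either $v=0$ or $\tilde f_u^0=0$. The total cost is therefore nonnegative, and $(x^0,u^0)$ is globally optimal. As $\eta$ is arbitrary, 2° follows.

The equivalence identifies the data satisfying the principle with the closure of the data of locally optimal processes. This closure is contained in the set defined by any stable necessary condition. ∎
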